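# Filling the Teaching Book: What Computable Learners Can and Cannot Be Taught in Universal Languages

Claude

*Autonomous unpublished manuscript*

**Abstract** Telle, Hernández-Orallo and Ferri showed that a learner returning the shortest program that fits the examples within time $f$ can be taught every total concept computable in time $f$. We ask how much more this learner can be taught. In every universal language with linear-time look-up tables, every computable $f$ leaves infinitely many concepts unteachable. However, each such language has a specially constructed dialect, with programs two bits longer and a constant factor slower, in which one linear time bound teaches every partial computable Boolean concept with infinite domain. We also treat the learner based on Levin's search. At the cost of a logarithmic slowdown, every language in our machine model has a dialect in which this learner can be taught all total computable concepts. These gains need a form of collusion. Under the Goldman–Mathias condition, in an efficient universal language, the total Boolean concepts teachable to Levin's learner are exactly the linear-time ones.

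**Keywords** Machine Teaching, Teaching Size, Universal Languages, Levin's Search, Collusion.

## 1 Introduction

A computable learner for a universal language cannot wait indefinitely for a candidate program to halt. Telle et al. (2019) study two remedies. The first learner aborts each run at a time bound $f$ and returns the shortest program that fits the examples. The second follows Levin (1973) and minimizes program length plus the logarithm of runtime. The concepts that a teacher can elicit from a learner make up its *teaching book*.

Three results of that paper describe these books. Every concept is in the $f$-Teaching Book for some $f$ depending on the concept (their Theorem 1). A fixed $f$ covers the total concepts computable in time $f$ (their Theorem 2). And a language can be rigged so that the Levin Teaching Book misses even the identity (their Appendix A).

This leaves a wide gap, because the learner only times a program on the examples, and the program may be arbitrarily slow elsewhere. We therefore ask: *how much of a universal language can fit into a single teaching book?*

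Our contributions are as follows.

- In every language with fast look-up tables, the book for any computable $f$ omits infinitely many concepts. Each almost everywhere hard Boolean concept in the book displaces a finite one (Theorem 1).
- Only finite concepts need to be given up. Every such language has a dialect in which a single linear $f$ teaches all concepts with infinite domain and outputs of length at most $n+1$. This includes every decidable set (Theorem 2).
- If the original language is efficient, the worst-case teaching size of the total concepts among these is a busy beaver function of their complexity. For truthful witnesses this is optimal, up to a logarithmic term in the argument (Theorem 3).
- Every language has a dialect with logarithmic slowdown whose Levin Teaching Book contains all total concepts. Constant slowdown suffices if outputs obey a fixed computable length bound (Theorem 4).
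- With fast tables and the condition of Goldman and Mathias (1996), a total Boolean concept can be taught to the first learner only if it is computable in time $O(f(n)+n)$, and to Levin's learner only if it is computable in linear time (Theorem 5).

The dialects are built for the purpose, and we do not claim that familiar languages behave like them. The learners, however, are unchanged.

Section 2 fixes the framework. Sections 3 to 5 treat the time-bounded learner, Section 6 Levin's learner, and Section 7 collusion. Related work is discussed in Section 8.

## 2 The Teaching Framework

### 2.1 Languages

A *concept* is a partial computable function $c$ on binary strings, and we write $c(x)=\bot$ where it is undefined. It is *Boolean* if its values lie in $\{0,1,\bot\}$, and *finite* if its domain is finite. It is *$b$-bounded* if $|c(x)|\le b(|x|)$ on its domain.

An *example set* is a finite set of pairs $\langle x,y\rangle$ with distinct inputs $x$, where $y$ is a string or $\bot$. We set $|\bot|=1$, and write $c[n]=\{\langle x,c(x)\rangle:|x|\le n\}$.

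Our machines are unit-cost random access machines with addition and subtraction (Cook and Reckhow, 1973). In this model, counting steps, interleaving a fixed number of computations and restarting a subroutine on clean memory all cost a constant factor.

A *language* $L$ is given by such a machine, its interpreter. A program is any binary string $p$. It is supplied in a read-only array, with its length $\ell(p)$ in a register. Input and output take one step per symbol, and the interpreter reads its whole input before halting. Hence the runtime satisfies
$$\tau(p,x)\ge |x|+|p(x)|+1 .$$
We require that every concept be computed by some program. The order $\prec$ ranks programs by length and then lexicographically.

We say that $L$ has *fast tables* if, for some integer $\rho\ge1$, every example set $S$ and bit $v$ have a program $\mathrm{tab}(S,v)$ with these properties:

- It behaves as $S$ prescribes on the inputs of $S$, and outputs $v$ elsewhere.
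- A halting run with input $x$ and output $y$ takes at most $\rho(|x|+|y|+1)$ steps.
- Its length is at most $2^{\rho(m+1)}$, where $m$ is the largest $|x|+|y|$ in $S$, or $0$ if $S$ is empty.

A directly addressed table meets these requirements.

A language $L'$ is a *dialect* of $L$ if there is a fixed suffix $s$ such that $qs$ computes in $L'$ what $q$ computes in $L$. The slowdown is *constant* if $t$ steps become $O(t)$ steps, and *logarithmic* if they become $O(t\log(t+1))$ steps, uniformly in the program and input.

Finally, $L$ is *efficient* if the programs of any other language have equivalents in $L$ that are longer by at most a constant and slower by at most a constant factor. The constants may depend on the other language. One obtains an efficient language by prefixing programs with a self-delimiting description of their interpreter. Efficient languages have fast tables, and their dialects with constant slowdown are efficient.

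### 2.2 Learners and books

The time-bounded learner returns $\Phi^f(S)$, the $\prec$-first program *compatible* with $S$. Compatibility means that for every $\langle x,y\rangle\in S$ the run on $x$, cut off after $\max\{f(|x|),\lambda(|x|,S)\}$ steps, yields $y$. An unfinished run yields $\bot$.

As in Telle et al. (2019), $\lambda$ is a bound on the runtime of a table for $S$. We take $\lambda(n,S)=\rho(n+o+1)$, where $o$ is the maximum of $1$ and the lengths of the labels of inputs of length $n$ in $S$.

Levin's learner receives a nonempty $S$ without $\bot$. Among the programs that produce all the labels of $S$, it returns the $\prec$-first that minimizes
$$\mathrm{cost}(p,S)=2^{\ell(p)}\sum_{\langle x,y\rangle\in S}\tau(p,x).$$
The binary logarithm of the minimum is $Kt(S)$. This learner is computable, uniformly in the interpreter.

For either learner, $S$ is a *witness* for $c$ if the answer on $S$ computes $c$. A concept is *in the book* if it has a witness. We call $S$ *truthful* for $c$ if all its pairs have the form $\langle x,c(x)\rangle$. A witness for $\Phi^f$ can be untruthful, by giving the label $\bot$ to an input on which the program is merely slow. Theorem 1 allows such witnesses, while our constructions never use them.

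## 3 No computable time bound teaches everything

For a program $p$ and a time bound $g$, the *clocked function* $p^g$ equals $p(x)$ when $\tau(p,x)\le g(|x|)$, and $\bot$ otherwise.

On example sets with labels in $\{0,1,\bot\}$, the learner's cut-off is $\bar f(n)=\max\{f(n),\rho(n+2)\}$, independently of the set. Call a concept *$f$-immune* if it has infinite domain but $p^{\bar f}$ is finite for each of its programs $p$. To the learner, such a program looks like a finite concept. The two kinds of concept therefore compete for places in the book.

**Theorem 1** *Let $L$ have fast tables and let $f$ be computable. If the $f$-Teaching Book contains $r$ Boolean $f$-immune concepts, then it omits at least $r$ finite Boolean concepts. In all cases it omits infinitely many Boolean concepts.*

*Proof* For each Boolean concept $c$ in the book, choose a witness and let $p_c$ be the learner's answer. The witness has labels in $\{0,1,\bot\}$, so compatibility with it depends only on the clocked function for $\bar f$.

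If $p_c^{\bar f}=p_{c'}^{\bar f}$, then each of the two programs is compatible with the other's witness. Minimality gives $p_c=p_{c'}$, and so $c=c'$. Thus $c\mapsto p_c^{\bar f}$ is injective, and it sends each concept to one of its restrictions.

Take $r$ immune Boolean concepts in the book. Let $X$ be a finite set containing the domains of their images, and let $U$ be the finite set of Boolean concepts with domain contained in $X$. The members of $U$ in the book, together with the $r$ immune concepts, are mapped injectively into $U$. Hence at least $r$ members of $U$ are missing.

For the last claim we use a theorem of Rabin (1960); see also Blum (1967). For every computable $h$ there is a total Boolean concept each of whose programs takes more than $h(|x|)$ steps on all but finitely many $x$. (On the $j$th string, find the first uncancelled program among the first $j$ that halts within the bound, cancel it and output a different value. Output $0$ if there is none.)

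Apply this repeatedly, with $h$ above $\bar f$ and above the runtimes of programs for the concepts already obtained. We get infinitely many immune Boolean concepts. Either infinitely many of them are missing from the book, or the first claim applies for every $r$. ∎

So, with fast tables, no computable $f$ allows the quantifiers in Theorem 1 of Telle et al. to be exchanged.

## 4 One time bound for concepts with infinite domain

We now give up the finite concepts. Let $b$ be nondecreasing, with $b(n)\ge n+1$, and computable from $n$ in $O(b(n))$ steps. The main case is $b(n)=n+1$.

**Theorem 2** *Let $L$ have fast tables. There are a dialect $L^+$, with a two-bit suffix and constant slowdown, and a constant multiple $f$ of $b$, with the following property. Every $b$-bounded concept $c$ with infinite domain is in the $f$-Teaching Book of $L^+$, with a witness of the form $c[n]$.*

The idea is to give each program variants that follow it up to some input length, the *horizon*, and run another program beyond it. A variant must recognize its horizon within the time bound. We cannot write the horizon into the program, since the variant would then be too long to be chosen. It turns out that two horizons per program, fixed independently of $c$, suffice. One serves when the learner changes its answer rarely, and the other when it does so often.

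### 4.1 Two horizons

Put $g=2\rho b$ and $M(n)=2^{g(n)}$. For a $b$-bounded concept $c$, let $q_n$ be the first $L$-program with $q_n^g[n]=c[n]$. The table for $c[n]$ shows that $q_n$ exists and that $\ell(q_n)\le M(n)$. Clearly $q_0\preceq q_1\preceq\cdots$.

For any program $q$, let $\beta(q)$ be the least $n$ such that $p^g[n]\ne q^g[n]$ for all $p\prec q$, or $\infty$ if there is none. Then $q=q_n$ holds exactly when $q^g[n]=c[n]$ and $\beta(q)\le n$. So the indices at which $q$ occurs, if there are any, form an interval starting at $\beta(q)$.

*First horizon.* Fix a machine that searches for $\beta(q)$ by trying $n=0,1,2,\dots$. Let $h_1(q)$ be its runtime on $q$. Then $h_1(q)\ge\beta(q)$, and $h_1(q)$ is finite exactly when $\beta(q)$ is.

*Second horizon.* Define the computable function
$$G(n)=1+\max\big(\{n\}\cup\{h_1(q):\ell(q)\le M(n),\ \beta(q)\le n\}\big).$$
Let $H(n)$ be the result of iterating $G$ exactly $2^{M(n)+1}$ times, starting from $n$. Let $\theta(n)$ be the runtime of a fixed machine for $H$. Put
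$$N_0=0,\qquad N_{i+1}=N_i+H(N_i)+\theta(N_i),$$
and let $h_2(q)$ be the least $N_i$ with $\ell(q)\le M(N_i)$.

**Lemma 1** *The conditions $n\le h_1(q)$ and $n\le h_2(q)$ can be decided in $O(g(n))$ steps, uniformly in $q$.*

*Proof* For the first, run the search for $n$ steps.

The second is true for $n=0$. For $n>0$ it holds exactly when $\ell(q)>M(N_i)$, where $N_i$ is the last term below $n$. To find this term, generate the sequence, and abandon the computation of $H(N_j)$ if it exceeds $n-N_j$ steps, since then $N_{j+1}>n$. As $\theta(N_j)\le N_{j+1}-N_j$, this takes $O(n)$ steps in total. Then compute $M(N_i)$ by $g(N_i)\le g(n)$ doublings. ∎

Call $n$ *critical* for $c$ if $n=h_1(q_n)$ or $n=h_2(q_n)$.

**Lemma 2** *If $(q_n)$ is not eventually constant, then infinitely many $n$ are critical.*

*Proof* Suppose only finitely many are. Each value of the sequence occupies a finite interval, so $\beta(q_n)\to\infty$.

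If $q_{G(n)}=q_n$, then $m=h_1(q_n)$ lies between $\beta(q_n)$ and $G(n)$. Hence $q_m=q_n$, and $m$ is critical. Since $m\ge\beta(q_n)$, this can happen for only finitely many $n$. Thus $q_n\prec q_{G(n)}$ for all large $n$.

For large $i$, the sequence therefore increases strictly at least $2^{M(N_i)+1}$ times between the indices $N_i$ and $H(N_i)\le N_{i+1}$. This exceeds the number of programs of length at most $M(N_i)$. Consequently
$$M(N_i)<\ell(q_{N_{i+1}})\le M(N_{i+1}),$$
which says that $h_2(q_{N_{i+1}})=N_{i+1}$. So $N_{i+1}$ is critical for all large $i$, a contradiction. ∎

### 4.2 The dialect

A program of $L^+$ with at least two bits is written $qt$, where the *tag* $t$ is its last two bits. The order $\prec$ compares such programs first by $q$ and then by $t$. Their horizons are
$$h(q00)=\min\{h_1(q),h_2(q)\},\quad h(q01)=\max\{h_1(q),h_2(q)\},\quad h(q10)=h(q11)=\infty .$$
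Note that the horizon is nondecreasing in the tag.

Put $f=ag$, with the integer $a\ge2$ chosen below. On an input $x$ of length $n$, the interpreter acts as follows.

1. If $t=11$, it runs $q$ with each step padded to exactly $a$ steps. Reading the tag is charged to the first step.
2. If $t\ne11$ and $n\le h(qt)$, it computes $q^g(x)$ and outputs it, looping forever if the value is $\bot$.
3. If $n>h(qt)$, it idles for more than $f(n)$ steps. It then searches for an $L$-program called the *successor* of $qt$, defined below, and runs that program on $x$.
4. If the program has fewer than two bits, it outputs $0^{b(n)+1}$.

By Lemma 1, cases 2 and 4 produce their output, if any, in $O(g(n))$ steps, with a constant independent of $a$. Choose $a$ so that this is at most $f(n)$. Whatever the successors are, we then have
$$(qt)^f(x)=\begin{cases}q^g(x)&\text{if }|x|\le h(qt),\\ \bot&\text{otherwise.}\end{cases}\tag{1}$$

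The suffix $11$ makes $L^+$ a dialect with constant slowdown, and it has fast tables with constant $a\rho$. For $b$-bounded $c$, the allowance $\lambda(\cdot,c[n])$ is therefore at most $f$.

So the learner's answer on $c[n]$, which we denote by $P_n$, is the first program $P$ with $P^f[n]=c[n]$. It is never a program of case 4, and $P_0\preceq P_1\preceq\cdots$. By (1), these answers can be computed without knowing the successors. We may thus use them to define the successors.

Call $P$ an *anchor* of $c$ if $P=P_n$ for some $n\ge h(P)$. Its *depth* is the number of anchors of $c$ that precede it.

**Lemma 3** *There is an algorithm that, given only an anchor $P$ of a $b$-bounded concept $c$, lists the anchors of $c$ preceding $P$. In particular, the depth of $P$ does not depend on $c$.*

*Proof* Let $u=P^f$, and search for the least $m$ such that the answer on $u[m]$ is $P$. If $P=P_n$, then $u[n]=c[n]$, so the search ends with $m\le n$. Hence $u[j]=c[j]$ for all $j\le m$, and we can compute $P_0,\dots,P_m$. By monotonicity, the earlier anchors are the $P_j$ with $j<m$ and $h(P_j)\le j$. This condition is decidable by Lemma 1. ∎

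**Lemma 4** *Let $c$ be $b$-bounded with infinite domain.*

*(i) If $n$ is critical, then $P_n$ is an anchor.*

*(ii) If $(q_n)$ is not eventually constant, then $c$ has infinitely many anchors.*

*(iii) If $q_n=q$ for all large $n$, then $P_n=q10$ for all large $n$, and $q10$ computes $c$.*

*Proof* (i) Some tag $t$ has $h(q_nt)=n$. By (1), $q_nt$ is compatible with $c[n]$. Writing $P_n=q't'$, we get $q't'\preceq q_nt$. Suppose $h(P_n)>n$. Then $q'^g[n]=c[n]$, so $q'\succeq q_n$. Hence $q'=q_n$ and $t'\le t$, which gives $h(P_n)\le n$, a contradiction.

(ii) Since $c$ has infinite domain, a program with finite horizon is compatible with only finitely many $c[n]$. Now apply (i) and Lemma 2.

(iii) Here $q^g=c$, so $q10$ computes $c$ and is compatible with every $c[n]$. Thus $P_n$ is eventually a fixed program $q't'\preceq q10$ whose clocked function is $c$. Its horizon must be infinite, so $q'^g=c$, and therefore $q'=q$. Both $h_1(q)$ and $h_2(q)$ are finite, which leaves $t'=10$. ∎

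*Proof of Theorem 2* To find its successor, a program first computes its depth with the algorithm of Lemma 3. If the depth is $2j+1$, the successor is the $j$th program of $L$, counting from $0$. Even depths are used in Section 5 and play no role here. If the search fails to end, the program diverges, which does not affect (1).

Let $c$ be $b$-bounded with infinite domain. If $(q_n)$ is eventually constant, Lemma 4(iii) supplies the witness.

Otherwise $c$ has anchors of every depth. Let the $j$th program of $L$ compute $c$, and take the anchor $P=P_n$ of depth $2j+1$, where $n\ge h(P)$. On inputs of length at most $h(P)$, it computes its own clocked function, which agrees with $c$ there. On longer inputs it runs its successor, which computes $c$. So $c[n]$ is a witness for $c$. ∎

The opposite side of the trade-off in Theorem 1 also occurs. Let the tags $00$ and $01$ act like $10$. Then every finite Boolean concept is in the book, but on Boolean example sets the learner never selects the tag $11$. Every total Boolean concept in that book is computable in time $f$. So the change of language in Theorem 2 cannot be dispensed with.

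## 5 The teaching size in the dialect

Assume in this section that $L$ is efficient. Let $K(c)$ be the length of a shortest $L$-program for $c$. Let $B(k)$ be the busy beaver function: the largest finite runtime on the empty input of a program of length at most $k$. Changing the efficient language shifts $K$ and the argument of $B$ by at most a constant.

The size $\delta(S)$ of an example set may be any computable measure that is at least the length of each input in $S$.

**Theorem 3** *Let $L$ be efficient.*

*(i) The dialect of Theorem 2 can be chosen so that every total $b$-bounded concept with $K(c)=k$ has a truthful witness of size at most $B(k+O(\log(k+2)))$.*

*(ii) In every efficient language, for every time bound and all large $k$, some total Boolean concept with $K(c)\le k+O(1)$ has no truthful witness of size below $B(k)$.*

*Proof* (i) We first record a consequence of (1):
$$\text{if $c$ is total, then $P_n=q_nt$ for the first tag $t$ with $h(q_nt)\ge n$.}\tag{2}$$

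Divide the positive even numbers into sets $E_0,E_1,\dots$ by placing $2^{r+1}(2m+1)$ in $E_k$ for $k=m\bmod 2^r$. Taking the least $r$ with $2^r>k$ shows that $E_k$ meets every interval of $\omega_k=16(k+1)^2$ consecutive natural numbers.

Successors at depths in $E_k$ are assigned by the following process. Run all $L$-programs $e$ of length $k$ in parallel. Each computes $e[0],e[1],\dots$ in turn, and stalls if a value is undefined or violates the bound $b$. Whenever the answer on $e[n]$ has horizon at most $n$, we say that $e$ *visits* that answer. If the visited program has depth in $E_k$ and no successor yet, it receives $e$ as its successor, and $e$ stops. A program with depth in $E_k$ looks for its successor by simulating this process.

Each $e$ visits, in order, an initial segment of the anchors of some total $b$-bounded concept. (If $e$ stalls, extend its last complete table by zeros.) At most $2^k$ programs receive a successor in the process, and every visited program with depth in $E_k$ is among them. So each $e$ visits only finitely many programs.

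Let $V_k$ be the set of visited programs. Each member is either among the last $\omega_k$ programs visited by some $e$, or lies fewer than $\omega_k$ anchors before a program that received a successor. By Lemma 3, the latter program determines its predecessors. Hence
$$|V_k|\le 2^{k+1}\omega_k .$$

By (2), each $qt\in V_k$ has $\beta(q)<\infty$. Let $n^*$ be the least positive integer exceeding $h_1(q)$ and $h_2(q)$ for all $qt\in V_k$.

Now let $e$ have length $k$ and compute a total $b$-bounded concept $c$. We claim that $c[n]$ is a witness for some $n\le n^*$.

- If $e$ becomes the successor of an anchor $P$, then $c[h(P)]$ is a witness, by (2) and the proof of Theorem 2.
- Otherwise $e$ visits all anchors of $c$, so there are finitely many. By Lemma 4(ii), $(q_n)$ is eventually a constant $q$. The number $h_1(q)$ is critical, so by Lemma 4(i) and (2) some $qt$ lies in $V_k$. Then (2) gives $P_{n^*}=q10$, which computes $c$.

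From $k$ and $|V_k|$ we can list $V_k$, compute $n^*$, and print as many symbols as the largest size of any $b$-bounded table $c[n]$ with $n\le n^*$. A program that does so needs $k+O(\log(k+2))$ bits, and its runtime bounds the size of the witness.

(ii) Let $c_k(x)=1$ if $|x|\ge B(k)$, and $c_k(x)=0$ otherwise. A program attaining $B(k)$ determines $c_k$, so $K(c_k)\le k+O(1)$. A truthful set of size below $B(k)$ has only the label $0$, so the answer on it is no later than $\mathrm{tab}(\emptyset,0)$. For large $k$, none of these finitely many programs computes $c_k$. ∎

## 6 Teaching all total concepts by Levin's search

Levin's learner offers the teacher a different resource. Runtimes are summed over the examples, so one very long example can hide the work that a program does on all the others.

**Theorem 4** *Let $L$ be any language.*

*(a) For every computable $b$, there is a dialect with constant slowdown whose Levin Teaching Book contains every total $b$-bounded concept.*

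*(b) There is a dialect with logarithmic slowdown whose Levin Teaching Book contains every total concept.*

*Proof* Put $\sigma(t)=t$ in case (a), and $\sigma(t)=t\lceil\log_2(t+1)\rceil$ in case (b).

*The dialect.* For a constant $d$ chosen below, the program $q1^d$ runs $q$ and idles so that its runtime is at least $\sigma(\tau(q,x))$ and at most a constant multiple of that. Programs of the form $q0$ are called *hybrids*. All other strings loop forever.

Write $\Psi$ for Levin's learner in the dialect. Hybrids will call $\Psi$, and we justify this self-reference below.

On input $x$, the hybrid $q0$ reads $x$, sets $N_0=0$ and $D_0=\{\epsilon\}$, and performs stages $i=0,1,\dots$ as follows.

1. If $x\in D_i$, run $q$ on $x$, give its output and halt.
2. Form a list of labelings of $D_i$. In case (a), list all labelings by strings that obey the bound $b$. In case (b), list only the labeling given by $q$, reusing values from earlier stages.
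3. Compute $\Psi(S)$ for every $S$ in the list. If $q0$ is among the answers, *retire*.
4. Set $N_{i+1}=8^{r_i}$ and $D_{i+1}=\{y:|y|\le N_i\}\cup\{0^{N_{i+1}}\}$.

Here $r_i$ is $2^{N_i+1}$ plus the runtime of a fixed routine that reads $D_i$, generates the list in case (a) or reads it in case (b), and writes out the answers. So $r_i$ depends only on the list. The sets $D_i$ increase and exhaust all strings. Moreover $|D_{i+1}|\le r_i$ and $r_{i+1}\ge 2r_i$. The test in step 1 takes constant time, given $|x|$ and whether $x$ consists of zeros.

A hybrid that retires at stage $j$ labels $D_0,\dots,D_{j-1}$ by $q$ and applies $\Psi$ to each labeling. It counts the number $k$ of distinct hybrids among the answers, and runs the $k$th program of $L$ on $x$.

*The cost of a hybrid.* Suppose that $q$ halts on $D_i$ and that $q0$ does not retire before stage $i$. We claim that the total runtime of $q0$ on $D_i$ is at most
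$$A\sum_{x\in D_i}\sigma(\tau(q,x)),\tag{3}$$
where $A$ is independent of $q$, $i$, $d$ and the code used for $\Psi$.

This is clear for $i=0$. For $i>0$, put $r=r_{i-1}$. Put $T=0$ in case (a), and $T=\sum_{y\in D_{i-1}}\tau(q,y)$ in case (b). Apart from runs of $q$, stage $j$ takes $O(r_j)$ steps, because all work that depends on the code for $\Psi$ is counted in $r_j$. Hence the run on $x\in D_i$ takes $O(r+T+\tau(q,x))$ steps. The total over $D_i$ is
$$O\Big(r^2+rT+\sum_{x\in D_i}\tau(q,x)\Big).$$
In case (b) we have $rt\le\sigma(t)+r2^r$ for all $t$, by considering $t<2^r$ and $t\ge2^r$ separately. In both cases, therefore,
$$rT\le\sum_{y\in D_{i-1}}\sigma(\tau(q,y))+r^22^r .$$
Finally $r^22^r\le 8^r=N_i\le\tau(q,0^{N_i})$. This proves (3).

Fix $d$ with $2^{d-1}>A$. Under the assumptions of (3), $q0$ then has strictly smaller cost than $q1^d$ on the labeling of $D_i$ by $q$.

*The self-reference.* Replace the calls to $\Psi$ by calls to the partial computable function with index $z$. For every $z$ this defines a language, thanks to the programs $q1^d$. An index for Levin's learner in that language is computable from $z$. By the recursion theorem (Rogers, 1967), some $z$ is an index of the learner for its own language. We use this $z$.

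*Teaching.* Let $c$ be total, and $b$-bounded in case (a). Let $D_i$ be the sets that steps 2 to 4 produce when $c$ replaces $q$ and retirement is ignored. Let $S_i$ be the labeling of $D_i$ by $c$, and let $W_i=\Psi(S_i)$.

Suppose that $q$ or $q0$ satisfies $S_i$. We show by induction on $j\le i$ that, until it retires, $q0$ produces these same sets $D_j$, and that it retires at the first $j$ with $W_j=q0$. Indeed, if it reaches stage $j$, it agrees with $q$ on $D_j$, so both programs satisfy $S_j$. Its list is then the list obtained from $c$, and $S_j$ is the only member that $q0$ satisfies. So it retires exactly when $W_j=q0$, and otherwise it produces $D_{j+1}$.

It follows that $W_i=q1^d$ implies $q0\in\{W_0,\dots,W_{i-1}\}$. Otherwise $q0$ would not retire before stage $i$, and would satisfy $S_i$ at smaller cost.

If only finitely many distinct hybrids occur among the $W_i$, then only finitely many programs occur at all. One of them satisfies infinitely many $S_i$, and so it computes $c$.

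If infinitely many hybrids occur, let the $k$th program of $L$ compute $c$. Take the hybrid whose first occurrence $W_j$ is preceded by exactly $k$ distinct hybrids. It agrees with $c$ on $D_j$. On every other input it retires at stage $j$, obtains the count $k$, and runs a program for $c$. Thus $S_j$ is a witness. ∎

Part (a) has a consequence that involves no specially built language.

**Corollary 1** *For every efficient $L$ and computable $b$ there is a constant $\Delta$ with the following property. Every total $b$-bounded concept has an $L$-program $p$ and a nonempty truthful set $S$ such that $\log_2\mathrm{cost}(p,S)\le Kt(S)+\Delta$.*

*Proof* Take a witness $S$ in the dialect of Theorem 4(a). The minimum cost on $S$ in the dialect is at most a constant times the minimum in $L$. Translating the learner's answer back into $L$ multiplies its cost by at most another constant. ∎

The point is that $\Delta$ depends on neither the program length nor the runtime of the concept.

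Totality cannot be dropped in languages with fast tables. On a set whose labels are all $0$, the total runtime of $\mathrm{tab}(\emptyset,0)$ is within a factor $\rho$ of that of any satisfying program. The answer therefore has length at most $\ell(\mathrm{tab}(\emptyset,0))+\log_2\rho$. So only finitely many restrictions of the zero function are in the Levin Teaching Book.

## 7 The limits of collusion-free teaching

In our dialects the teacher conveys a program through the point at which the examples stop. The condition of Goldman and Mathias (1996) is designed to exclude signals of this kind.

Call a truthful witness for $c$ *stable* if every truthful finite superset is also a witness for $c$. The program returned may vary with the superset. Telle et al. obtain stable witnesses for the total concepts computable in time $f$. For Boolean concepts and at least linear $f$, this is optimal up to a constant factor in time. For Levin's learner the limit is linear time.

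**Theorem 5** *Let $L$ have fast tables and let $c$ be total and Boolean.*

*(i) If $c$ has a stable witness for $\Phi^f$, then $c$ is computable in time $O(f(n)+n)$.*

*(ii) If $c$ has a stable witness for Levin's learner, then $c$ is computable in time $O(n)$. If $L$ is efficient, the converse also holds.*

*Proof* Let $w$ be a stable witness. For each string $x$, let $p_x$ be the answer on $S_x=w\cup\{\langle x,c(x)\rangle\}$. Every $p_x$ computes $c$. Also, one of the two fixed programs $\mathrm{tab}(w,0)$ and $\mathrm{tab}(w,1)$ fits $S_x$.

In (i), it follows that $p_x$ ranges over a finite set, and $p_x$ halts on $x$ within $\bar f(|x|)$ steps. Run all programs in this set in parallel and return the first output.

In (ii), comparison with the two tables gives a constant $C$ such that
$$2^{\ell(p_x)}\tau(p_x,x)\le C(|x|+1)\quad\text{for all }x.$$
Since $\tau(p_x,x)\ge|x|+1$, we get $\ell(p_x)\le\log_2C$. Again $p_x$ ranges over a finite set, and running its members in parallel computes $c$ in linear time.

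For the converse, efficiency gives a program $p$ for $c$ with $\tau(p,x)\le C'(|x|+1)$. On any nonempty truthful set, the answer then has length at most $\ell(p)+\log_2C'$. For each program within this length that does not compute $c$, choose a truthful example that it fails. Any nonempty truthful set containing these finitely many examples is a stable witness. ∎

The argument also applies to P3, the language used in the experiments of Telle et al. There a program need not read its whole input, and the conclusion becomes stronger.

**Corollary 2** *In P3, a total Boolean concept with a stable witness for Levin's learner depends only on a bounded prefix of its input. In particular, parity has no such witness.*

*Proof* Let $p$ satisfy the stable witness $w$, and let $m$ bound the input lengths in $w$. Consider the two programs

`>`$^m$ `[[+]+o-o]` `<`$^m$ $p$  and  `>`$^m$ `[[+]-o+o]` `<`$^m$ $p$.

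Both act as $p$ on inputs of length at most $m$. On longer inputs they output $0$ and $1$ respectively, in constant time.

So the minimum cost on $S_x$ is bounded by a constant $C$, and $p_x$ halts on $x$ within $C$ steps. It therefore gives the same output on every input that shares its first $C+1$ symbols with $x$. Since $p_x$ computes $c$, the claim follows. ∎

## 8 Related Work

The closest work is that of Telle et al. (2019), whose learners and books we use. Garcia-Piqueras and Hernández-Orallo (2021) relate teaching size to Kolmogorov complexity and add libraries, still with a time bound that depends on the concept. Ferri et al. (2024) teach more representations by changing the protocol, so that the learner skips answers already used for smaller witnesses. To our knowledge, neither the obstruction in Theorem 1 nor a book as large as those in Theorems 2 and 4 was known for the original learners.

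The time-bounded learner is a form of identification by enumeration (Gold, 1967). Papazov and Flammarion (2025) identify parameterized complexity classes in the limit, and reach all partial computable functions when the examples carry runtime information. Freivalds et al. (1993) and Angluin and Kriķis (2003) obtain very general teaching results with learners designed for their protocols.

It is also classical that the total computable functions become learnable once convergence is weakened, as in partial identification (Osherson et al., 1986; Jain and Stephan, 2009). A freely designed learner can be right at least once simply by patching the $k$th program with the data at its $k$th guess, and we borrow this device. The new step is to make such patched programs win the comparison by length or by Levin cost, with constant overhead in length.

Other ingredients have precedents too. Reviewing earlier stages on much longer inputs is the looking-back technique of Ladner (1975). Tailoring an optimal machine to control a property sensitive to additive constants is familiar in Kolmogorov complexity (Muchnik and Positselsky, 2002). Theorem 3(ii) is a standard busy beaver argument, included for comparison with part (i). Related incomputable sample bounds appear in Ryabko (2005) and in Papazov and Flammarion (2025).

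Hernández-Orallo and Telle (2018) observed informally that partial look-up tables may displace exponential-time programs under $Kt$. Theorem 5 shows that, for stable witnesses, this starts immediately above linear time. Prediction behaves differently: Filan et al. (2016) show that a $Kt$-based prior makes only logarithmically many errors on polynomial-time sequences.

## 9 Conclusions

A time bound on the learner does not by itself limit the complexity of what can be taught. In a suitable dialect, a linear bound teaches every Boolean concept with infinite domain. No language with fast tables and no computable bound can add all the finite ones. Levin's learner can likewise be taught every total concept in a suitable dialect. For total Boolean concepts and fast tables, complexity limits appear once witnesses must be stable.

We have not determined the contents of either book for P3, or for any other language in common use, when unstable witnesses are allowed. Two questions about long outputs also remain open: whether the output bound in Theorem 2 can be removed, and whether Theorem 4(b) holds with constant slowdown.
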